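# Tuning Stable Learning-rate Schedules with Subpolynomially Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many training tasks are needed to tune the learning rate for $H$ steps of gradient descent? For non-convex objectives and a loss in $[0,1]$, Sharma's bounds are linear in $H$ for polynomials and quadratic in $H$ for sigmoid and tanh networks. We show that, in fixed dimension, polynomial growth in $H$ occurs only because of instability. Suppose the objectives are analytic and $L$-smooth, the iterates are bounded, and the steps are at most $(2-\kappa)/L$. Then $H^{o(1)}/\epsilon^2$ tasks suffice to tune a piecewise-polynomial schedule together with the initialization. We make no convexity or non-degeneracy assumption. If steps of size $(2+\kappa)/L$ are allowed, $\Omega(H/\epsilon^2)$ tasks can be necessary, even in dimension one. The upper bound rests on a regularity theorem: every stable trajectory of gradient descent is within $1/\mathrm{poly}(H)$ of a piecewise-polynomial curve with $H^{o(1)}$ pieces of polylogarithmic degree.

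## 1 Introduction

In data-driven tuning, one chooses a learning-rate schedule on a sample of tasks and then uses it on new tasks from the same distribution. Gupta and Roughgarden [GR17] analyzed this procedure for well-conditioned convex objectives, and Sharma [Sha25] extended the analysis to non-convex ones. These guarantees ask for at least as many tasks as there are iterations in one run. Since runs are long and tasks are scarce, it matters whether this dependence is real.

The linear bound arises because every iteration can multiply the number of oscillations of the output, viewed as a function of the step-size. Small steps do not obviously help. Near a saddle point the output is still exponentially sensitive to the step-size. A trajectory could also oscillate at a tiny scale inside a degenerate valley, at almost no cost in the objective, and have these oscillations amplified later.

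We prove that stable gradient descent cannot do this often. Our contributions are as follows.

- For analytic objectives in any fixed dimension $d$, we bound the sample complexity of tuning a stable schedule and the initial point by $H^{o(1)}/\epsilon^2$ (Theorem 3.1). This covers polynomials and sigmoid and tanh networks with bounded weights. The schedules include constant steps, step decay, linear decay and warmup–stable–decay.
- We show that each stable trajectory is described, to inverse polynomial accuracy, by $H^{o(1)}$ bits (Theorem 3.2). The bound is uniform in the objective, however degenerate its critical points are.
- For the number of iterations to convergence, the bounds $H^3/\epsilon^2$ and $H^4/\epsilon^2$ become $H^{2+o(1)}/\epsilon^2$, with inverse polynomial slack in the stopping threshold (Corollary 4.1).
- We show that the threshold $2/L$ is sharp (Theorem 5.1).

Our constants depend on $d$, and we claim nothing when $d$ grows with $H$. Non-smooth objectives such as ReLU networks are not covered.

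### 1.1 Related work

We work in the framework of data-driven algorithm design [GR17, Bal20]. The closest result is [Sha25]. It bounds the pseudo-dimension of step-size tuning by $O(H\log\Delta)$ for polynomials of degree $\Delta$, and by $\tilde O(q^2d^2H^2)$ for Pfaffian functions with chain length $q$. Those bounds allow all step-sizes and need no bound on the iterates.

Later work gives lower bounds linear in $H$ for piecewise-quadratic objectives in dimension two, with a number of boundaries growing with $H$ [Sha26]. Algebraic bounds for related tuning problems appear in [LNN26, NN26, GRRP26]. Appendix A describes the origins of our techniques.

> **Algorithm 1** Gradient descent (schedule $\eta$, offset $u$)
>
> **Input:** point $x$, objective $f$, horizon $H$
> 1. $x_1\gets x+u$
> 2. For $t=1,\dots,H$: $\ x_{t+1}\gets x_t-\eta_t\nabla f(x_t)$
>
> **Output:** the trajectory $(x_1,\dots,x_{H+1})$

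## 2 Notation and preliminaries

Fix $d$ and constants $\kappa\in(0,1)$, $c\ge1$ and $B,r_0>0$. Write $K=[-1,1]^d$, and let $|\cdot|$ be the Euclidean norm. We normalize $L=1$. The class $\mathcal F$ consists of the real functions on $2K$ that satisfy $\|\nabla^2f\|\le1$ and extend holomorphically, with modulus at most $B$, to the complex $r_0$-neighborhood of $2K$. Truncating the Chebyshev series of such a function approximates it in $C^2(2K)$ to accuracy $\zeta$ with degree $O(\log(1/\zeta))$.

A schedule is *stable* if $\eta\in[0,2-\kappa]^H$. All our schedules are piecewise polynomial in $t$, with at most $k\le(\log H)^c$ pieces of degree less than $k$. The breakpoints may be tuned. The hyperparameter set $\mathcal P$ is any set of pairs $\alpha=(\eta,u)$ with $\eta$ stable.

An instance is a triple $(x,f,\ell)$ with $x\in K$ and $f\in\mathcal F$. The loss $\ell:K^{H+1}\to[0,1]$ is a function of the trajectory that is $H^c$-Lipschitz for the norm $\|z\|_\infty=\max_t|z_t|$. The validation loss of the last iterate is one example, and that of the best iterate is another. **We assume that the trajectory stays in $K$ for every instance and every $\alpha\in\mathcal P$.**

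Throughout, $H$ is sufficiently large. The letter $C$ denotes a constant, and $P$ denotes a quantity at most $(\log H)^C$. Both may change between occurrences and depend only on the fixed constants. Set
$$Q=\exp\!\Big(C(\log H)^{\frac d{d+1}}(\log\log H)^{\frac1{d+1}}\Big)=H^{o(1)},\qquad \nu=e^{-(\log H)^2},\qquad r=\lceil(\log H)^3\rceil .$$
The number $\nu$ is negligible compared with every fixed power of $1/H$.

**Learning theory background.** We say that $(\epsilon,\delta)$-uniform convergence holds if, with probability at least $1-\delta$, the empirical and expected losses differ by at most $\epsilon$ for all $\alpha\in\mathcal P$.

**Theorem 2.1** (Pollard; see [GKKW02, Theorem 9.1]). *Suppose a class of $[0,1]$-valued functions has, on every $m$ points, an $\epsilon/8$-cover of size $\mathcal N$ in the maximum norm. Then $(\epsilon,\delta)$-uniform convergence holds for $m$ samples with $\delta=8\mathcal Ne^{-m\epsilon^2/128}$.*

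The next lemma combines quantifier elimination [BPR06, Theorem 14.16] with the bound on the number of sign conditions [BPR06, Chapter 7].

**Lemma 2.2.** *Consider $M$ subsets of $\mathbb R^p$, each the projection of a subset of $\mathbb R^{p+n}$ defined by $s$ polynomial inequalities of degree at most $\Delta$. The points of $\mathbb R^p$ have at most $M^p(2s\Delta)^{O(np^2)}$ different membership patterns.*

**Semi-algebraic background.** A set in a bounded number of variables is *tame* if it is described by $P$ polynomials of degree $P$. There is no restriction on the coefficients. A function is tame if its graph is. A *window* is a set of consecutive integers in $[1,H+1]$, and $t$ is a *step* of a window if both $t$ and $t+1$ belong to it. We use four standard facts (see Appendix B).

- **(T1)** A first-order formula of bounded length in tame sets defines a tame set. A tame family of nonempty sets has a tame selection.
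- **(T2)** A bounded tame subset of $\mathbb R\times\mathbb R^d$ is a union of $P$ tame cells. Each cell lies over a point or an interval, and any two points in one of its fibers are joined by a tame path in that fiber.
- **(T3)** A tame real function of one variable is $C^1$ and monotone on each of $P$ pieces. So its variation is at most $P$ times its range. The same holds when both are measured only at integers.
- **(T4)** If a tame function is bounded by $C$ on a window, the window splits into $P$ windows on each of which the function is within $\nu$ of a polynomial of degree $r$.

Time is a real variable in tame constructions, but estimates are needed only at integer times. The times at which a construction is defined form $P$ intervals, and we cut at their endpoints without comment.

## 3 Subpolynomial sample complexity for stable schedules

| Parameter | Setting | Sample complexity | Result |
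|---|---|---|---|
| Step-size | Convex, smooth, guaranteed progress | $\tilde O(H/\epsilon^2)$ | [GR17] |
| Step-size | Polynomial | $\tilde O(H/\epsilon^2)$ | [Sha25] |
| Step-size | Pfaffian | $\tilde O(H^2/\epsilon^2)$ | [Sha25] |
| Schedule and initialization | Analytic, steps $\le(2-\kappa)/L$ | $H^{o(1)}/\epsilon^2$ | Theorem 3.1 |
| Two-piece schedule | Polynomial, $d=1$, steps $\le(2+\kappa)/L$ | $\Omega(H/\epsilon^2)$ | Theorem 5.1 |

*Table 1: Dependence on $H$ and $\epsilon$, with all costs scaled to $[0,1]$.*

**Theorem 3.1.** *For every distribution over instances and every $\epsilon\in[H^{-c},1]$, $(\epsilon,\delta)$-uniform convergence over $\mathcal P$ holds with*
$$m=O\!\left(\frac{Q+\log(1/\delta)}{\epsilon^2}\right)$$
*samples.*

Say that a window has *deviation at most $a$* if some polynomial curve $b$ of degree at most $r$ satisfies $|x_t-b(t)|\le a$ throughout it. The main work is in the following theorem.

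**Theorem 3.2.** *Let $f\in\mathcal F$, let $\eta$ be stable, and suppose the trajectory stays in $K$. Then $[1,H+1]$ splits into at most $Q$ windows of deviation at most $H^{-c}$.*

The proof has three parts. First, a trajectory inside a tube around a tame curve has small length relative to that curve, however thin the tube is. Second, away from a few exceptional curves, there is a direction in which the motion can be predicted much more accurately than the width of the tube. Third, this confines the unpredictable motion to one dimension fewer, which permits an induction.

### 3.1 Gradient descent in a moving frame

Choose a polynomial $F$ of degree $P$ within $\nu/2$ of $f$ in $C^2(2K)$, and put $W_t=\eta_tF$. This function is tame in $(t,x)$, and
$$x_{t+1}=x_t-\nabla W_t(x_t)+\omega_t,\qquad|\omega_t|\le\nu .$$
Let $\mathfrak B_t(x,y)=W_t(x)-W_t(y)-\nabla W_t(y)\cdot(x-y)$.

For a curve $b$, define $z_t=x_t-b(t)$ and $V_t(z)=W_t(b(t)+z)+(b(t+1)-b(t))\cdot z$. The motion relative to $b$ is again gradient descent:
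$$z_{t+1}=z_t-\nabla V_t(z_t)+\omega_t. \tag{1}$$

**Lemma 3.3.** *Let $b$ be tame and bounded by $C$ on a window $J$. Let $H^{-C}\le a\le C$ and $v_t=|z_{t+1}-z_t|$.*

*(i) The sum of $\min(v_t,a)$ over the steps of $J$ with $|z_t|\le a$ is at most $Pa$.*

*(ii) If $|z_t|\le a$ on all of $J$, then $J$ splits into $P$ windows, each carrying a tame curve $y(t)\in K$ with $|y(t)-x_t|\le2a$ and*
$$\sum_t|\nabla W_t(x_t)-\nabla W_t(y(t))|\le Pa,\qquad\sum_t|\mathfrak B_t(x_t,y(t))|\le Pa^2 .$$
*The sums are over the steps of that window.*

*Proof.* By (T3), only $P$ steps have $|b(t+1)-b(t)|>1/4$. We cut at these steps, at a cost of $Pa$ in (i), and assume there are none. Then $b(t)+z_{t+1}\in\frac54K$. Smoothness, stability and (1) give
$$-3v_t^2-C\nu\le V_t(z_{t+1})-V_t(z_t)\le-\tfrac\kappa4v_t^2+C\nu,\qquad|\nabla V_t(z_{t+1})|\le3v_t+\nu. \tag{2}$$
Below, $t$ ranges over the interval spanned by the steps of $J$. The last time of $J$ forms its own window.

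*Step 1: labels.* Consider the $O(\log H)$ levels $G=2^ia/H\le C$, $i\ge0$. For each level, decompose
$$\{(t,z):|z|\le a,\ b(t)+z\in K,\ |\nabla V_t(z)|\le G\}$$
into cells by (T2). A *label* is a level together with one of its cells. There are $P$ labels. A step with $|z_t|\le a$ receives the least level $G\ge|\nabla V_t(z_t)|$ and the cell containing $(t,z_t)$.

For each label, choose a tame section $\zeta(t)$ of its cell and put $g_t(z)=V_t(z)-V_t(\zeta(t))$. A tame path in a fiber has length at most $Pa$. Therefore
$$|g_t(z_t)|\le PaG\quad\text{whenever $t$ has this label.} \tag{3}$$

*Step 2: the potential changes slowly.* Fix a label and a small constant $\sigma>0$, to be chosen in Step 3. Let $N\le2H$ be a power of two. Call $t$ *$N$-bad* if $\zeta$ is defined at $t$ and $t+1$, and some $z$ with $b(t)+z\in\frac54K$ violates
$$|g_{t+1}(z)-g_t(z)|\le\frac\sigma N\Big(|g_t(z)|+(|z|+a)|\nabla V_t(z)|+\frac{(|z|+a)^2}N\Big). \tag{4}$$
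We claim that at most $PN$ integers are $N$-bad.

Select a violating point $z(t)$ tamely. Let $\psi(t)$ be the vector obtained by applying $\operatorname{arsinh}(\cdot/\nu)$ to $g_t(z(t))$ and to each coordinate of $z(t)$ and $\nabla V_t(z(t))$. At integer times these quantities are bounded. Each coordinate of $\psi$ thus has range $P$ and is monotone on $P$ pieces, so $\psi$ has total variation at most $P$ over the integers.

Suppose $t$ and $t+1$ are both $N$-bad and $\mu=|\psi(t+1)-\psi(t)|\le1$. Then each listed quantity $q$ changes by at most $3\mu(|q|+\nu)$. Write $z=z(t)$ and $z'=z(t+1)$. By smoothness,
$$\begin{aligned}|g_{t+1}(z)-g_t(z)|&\le|g_{t+1}(z')-g_t(z)|+|\nabla V_{t+1}(z')|\,|z'-z|+|z'-z|^2\\&\le C\mu\big(|g_t(z)|+(|z|+a)|\nabla V_t(z)|+\nu\big)+C\mu^2(|z|+a)^2 .\end{aligned}$$
Since $z$ violates (4), we must have $\mu\ge\sigma/(CN)$. The $N$-bad times form $P$ intervals, so the claim follows.

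Make each of the $P$ integers that are $1$-bad a singleton window. Assign to every other time the largest $N\le 2H$ for which it is not $N$-bad. The times assigned $N$ form $P$ intervals. They contain at most $PN$ integers, because either they are $2N$-bad or $N\ge H$. So they split into $P$ windows of length at most $N$.

Take the common refinement over all labels, cutting also at the ends of the domains of the sections. This gives $P$ windows. On a window $I$ of length $n$, each label occurring in $I$ satisfies (4) at all steps of $I$, for some $N\ge n$.

*Step 3: energy between equal labels.* Let $t_0<t_1$ in $I$ have the same label. The trajectory may leave the ball $|z|\le a$ between them. Put
$$S=\sum_{t_0\le t<t_1}v_t^2,\qquad M=\max_{t_0\le t\le t_1}|g_t(z_t)|,\qquad\Omega=\sum_{t_0\le t<t_1}|g_{t+1}(z_{t+1})-g_t(z_{t+1})| .$$
By Cauchy–Schwarz, $\sum v_t\le\sqrt{NS}$. Hence $|z_t|+a\le2a+\sqrt{NS}$ on $[t_0,t_1]$. Applying (4) at $z=z_{t+1}$ and using (2),
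$$\Omega\le C\sigma\,(M+S+a^2/n),$$
where $C$ does not depend on $\sigma$. Summing (2) and using (3) at both ends gives
$$\tfrac\kappa4S\le PaG+\Omega+CH\nu,\qquad M\le PaG+3S+\Omega+CH\nu .$$
For $\sigma$ small in terms of $\kappa$, these three inequalities imply
$$S+M\le P\,(aG+a^2/n). \tag{5}$$

*Proof of (i).* Fix $I$ and a label. If $G\le a/n$, the steps with this label contribute at most $n(G+\nu)\le2a$. Otherwise $G$ is not the lowest level, so each such step has $v_t\ge G/4$. Apply (5) between the first and last of them. All but the last contribute at most $4S/G\le Pa$ in total, and the last contributes at most $a$. Summing over windows and labels proves (i).

*Proof of (ii).* In each $I$, make the first and last occurrence of every label a singleton. The claim is trivial for singletons. In a remaining window $I'$, take a label of least level $G$ among those occurring in $I'$, and set $y=b+\zeta$.

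Minimality gives $G\le2(v_t+\nu)+a/H$ on $I'$, so $|I'|G\le Pa$ by (i). The window $I'$ lies between two occurrences of this label, so (5) gives $\sum_{t\in I'}|g_t(z_t)|\le Pa^2$. Finally,
$$|\nabla W_t(x_t)-\nabla W_t(y(t))|\le v_t+\nu+G,\qquad|\mathfrak B_t(x_t,y(t))|\le|g_t(z_t)|+2aG .$$
Summing these proves (ii). ∎

### 3.2 Soft directions

Keep a bounded tame frame $b$ on $J$. Let $\mathcal A_t$ be a tame family of affine subspaces of dimension $n\ge1$, with direction spaces $E_t$. Fix $A\le C$ and $\rho,D>0$.

Consider points $y\in\mathcal A_t-b(t)$ with $|y|\le2A$. Call such a point *soft at time $t$* if there is a unit vector $e\in E_t$ such that
$$\rho\,|e\cdot(w-w')|\le D|w-w'|+|w'|\,|z-z'|+|\beta|+\nu \tag{6}$$
for all $z,z'\in K-b(t)$ within distance $D$ of $y$. Here
$$w=\nabla V_t(z),\qquad w'=\nabla V_t(z'),\qquad\beta=V_t(z)-V_t(z')-w'\cdot(z-z').$$
Note that $\beta=\mathfrak B_t(b(t)+z,b(t)+z')$.

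**Lemma 3.4.** *There are $P$ tame curves $\gamma_i$, each defined on an interval and bounded by $2A$, such that at every step $t$ of $J$, every point that is not soft lies within $P\rho$ of some $\gamma_i(t)$. The bounds $P$ do not depend on $\rho$ or $D$.*

*Proof.* The pairs $(t,y)$ that are not soft form a tame set, in whose description $\rho$ and $D$ are only coefficients. Apply (T2), and let the $\gamma_i$ be sections of the cells. It suffices to show that, at a fixed integer $t$, every tame path $y(\cdot)$ of non-soft points has length at most $P\rho$.

The unit tangent $e$ of the path lies in $E_t$. Along the path, select tamely a pair $z,z'$ that violates (6) for this $e$. On each of the $P$ pieces where everything is differentiable,
$$d\beta=(w-w')\cdot dz-(z-z')\cdot dw',$$
and therefore
$$(w-w')\cdot dy=d\beta+(z-z')\cdot dw'-(w-w')\cdot d(z-y).$$
Take absolute values and divide by the right side of (6). Since (6) fails and $|z-z'|\le C$, we get
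$$\frac{|dy|}\rho\le\frac{|d\beta|}{|\beta|+\nu}+\frac{|dw'|}{|w'|+\nu/C}+\frac{|d(z-y)|}D .$$
We have $|\beta|,|w'|\le C$ and $|z-y|\le D$. By (T3), applied to each coordinate, the first two terms integrate to at most $P\log(1/\nu)$ and the third to at most $P$. ∎

### 3.3 Induction on the dimension

Put
$$R=\Big\lceil\Big(\frac{\log H}{\log\log H}\Big)^{1/(d+1)}\Big\rceil,\qquad s_d=\sqrt d\,H^c,\qquad s_{n-1}=s_n^{1/R}.$$
Even $s_0$ exceeds every fixed power of $\log H$.

**Lemma 3.5.** *Let $0\le n\le d$ and $H^{-c}\le\tau\le\sqrt d/s_n$. Suppose $J$ has deviation at most $\tau s_n$. Suppose also that a tame family of $n$-dimensional affine subspaces satisfies $\operatorname{dist}(x_t,\mathcal A_t)\le2^{-n-1}\tau$ on $J$. Then $J$ splits into at most $T_n$ windows of deviation at most $\tau$, where*
$$T_0=P,\qquad T_n=s_{n-1}^4\,(PT_{n-1})^R .$$

*Proof.* For $n=0$, the family $\mathcal A_t$ is a tame curve, and (T4) applies.

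Let $n\ge1$ and $s=s_{n-1}$. Let $N_j$ be the largest number of windows needed for a subwindow of $J$ with deviation at most $A=\tau s^j$. We must bound $N_R$.

Fix such a subwindow and its polynomial $b$, and put $z_t=x_t-b(t)$. By Lemma 3.3(i), the path $(z_t)$ has length at most $PA$. Cutting it into pieces of length at most $\tau$ shows that $N_j\le Ps^3$ for $j\le3$. Now let $j>3$, and make the last time a singleton.

Apply Lemma 3.4, and write $P_1\rho$ for the distance it provides. Choose
$$\rho=\frac A{8sP_1},\qquad D=\frac\rho{2^{n+1}sP_2},\qquad a_0=\frac A{s^3}.$$
Here $P_2$ is the polylogarithmic factor in (7) below, which does not depend on $\rho$ or $D$. Since $s$ exceeds every polylogarithm, $\tau\le a_0\le D/5$.

*Step 1: near and far windows.* Scan the times in order. When $z_t$ comes within $A/(4s)$ of some $\gamma_i(t)$, open a *near* window. Continue it for as long as this $\gamma_i$ is defined and within $A/(2s)$ of $z_t$. The gaps between near windows are the *far* windows.

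Apply Lemma 3.3(i) to the frame $b+\gamma_i$ with radius $A/(2s)$. Each near window that ends by leaving this radius contributes at least $A/(4s)$ to the sum in that lemma. So there are $P$ near windows, and hence $P$ far windows. By (T4), the near windows split into $P$ windows of deviation at most $A/s$. They require at most $PN_{j-1}$ windows in total.

*Step 2: a soft direction on the far windows.* Split the far windows into $Ps^3$ pieces on which the path $(z_t)$ has length at most $a_0$. On one piece, let $z^\circ$ be the first point, and let $\bar y(t)$ be the point of $\mathcal A_t-b(t)$ nearest to $z^\circ$. Then $\bar y$ is tame and $|\bar y(t)-z_t|\le3a_0$.

It follows that $\bar y(t)$ is farther than $A/(8s)=P_1\rho$ from every $\gamma_i(t)$, so it is soft. Select a tame unit vector $e(t)\in E_t$ witnessing (6). By (T3), cutting each piece into $P\rho/D\le Ps$ parts ensures that
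$$\sum_t|e(t+1)-e(t)|\le D/\rho$$
on each part. We now have $Ps^4$ parts, each of deviation at most $a_0$.

*Step 3: gaining a factor $s$.* Let $I$ be any subwindow of one part, with a polynomial $b'$ of degree at most $r$ such that $|x_t-b'(t)|\le a$ on $I$, where $\tau s\le a\le a_0$. We show that $I$ splits into $PT_{n-1}$ windows of deviation at most $a/s$.

Apply Lemma 3.3(ii) with the frame $b'$, and work on one resulting window with its curve $y(t)$. Both $z=z_t$ and $z'=y(t)-b(t)$ are within $5a_0\le D$ of $\bar y(t)$, so (6) applies to them. We have $|z-z'|\le2a$. Summing over steps, Lemma 3.3(ii) and (1) give
$$\sum|w-w'|\le Pa,\qquad\sum|\beta|\le Pa^2,\qquad\sum|w'|\le a_0+H\nu+Pa\le PD .$$
Therefore
$$\sum_t\big|e(t)\cdot\big(\nabla W_t(x_t)-\nabla W_t(y(t))\big)\big|\le PaD/\rho .$$

Let $q_t=e(t)\cdot(x_t-b'(t))$, and define the bounded tame function
$$\varphi(t)=-e(t)\cdot\big(\nabla W_t(y(t))+b'(t+1)-b'(t)\big).$$
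The last estimate and the bound on the variation of $e$ give $\sum_t|q_{t+1}-q_t-\varphi(t)|\le PaD/\rho$. Approximate $\varphi$ by (T4) and sum the approximating polynomials. On each of $P$ windows we obtain a polynomial $h$ of degree at most $r+1$ with
$$|q_t-h(t)|\le P_2\,aD/\rho=2^{-n-1}a/s. \tag{7}$$

Define
$$\mathcal A'_t=\{x\in\mathcal A_t:\ e(t)\cdot(x-b'(t))=h(t)\}.$$
Because $e(t)$ is a unit vector in $E_t$, this is a tame family of affine subspaces of dimension $n-1$, and
$$\operatorname{dist}(x_t,\mathcal A'_t)\le2^{-n-1}\tau+2^{-n-1}a/s\le2^{-n}a/s .$$
The inductive hypothesis, with $a/s$ in place of $\tau$, completes this step.

*Step 4: counting.* Apply Step 3 successively with $a=a_0,a_0/s,\dots,\tau s$. This gives
$$N_j\le PN_{j-1}+Ps^4(PT_{n-1})^{j-3},$$
and so $N_R\le s^4(PT_{n-1})^R$.

It remains to check that the exponents hidden in "tame" and $P$ stay bounded. At a fixed $n$, the family $\mathcal A$ never changes. Every other object is built by boundedly many operations from $\mathcal A$, $W$, and polynomials $b,b',h$ of degree at most $r+1$. Repetition changes only the coefficients of these polynomials. The exponents therefore grow only when $n$ decreases, which happens $d$ times. ∎

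*Proof of Theorem 3.2.* Apply Lemma 3.5 with $n=d$, $\mathcal A_t=\mathbb R^d$, $\tau=H^{-c}$ and the zero polynomial. Since $\log s_{n-1}=R^{n-1-d}\log s_d$, the recursion for $T_n$ yields
$$\log T_d\le\frac{4d\log s_d}R+CR^d\log\log H .$$
By the choice of $R$, both terms are $O\big((\log H)^{d/(d+1)}(\log\log H)^{1/(d+1)}\big)$. ∎

### 3.4 From trajectories to sample complexity

Theorem 3.2 shows that one task has few distinguishable trajectories. We must still show that the hyperparameters producing a given trajectory form a simple set, despite the exponential sensitivity of gradient descent.

*Proof of Theorem 3.1.* Put $\tau=H^{-2c-6}$ and $\varrho=H^3\tau$. Apply Theorem 3.2 with exponent $2c+6$, and take a $\tau$-net of the bounded polynomial curves on each possible window. This gives $e^{PQ}$ *reference sequences* $\bar x$ in $2K$, each piecewise polynomial with at most $Q$ pieces of degree $r$. Every trajectory is within $2\tau$ of one of them.

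Fix the breakpoints of the schedule, in one of at most $H^k$ ways. Using an orthonormal basis for the corresponding space of schedules, regard $\alpha$ as a vector in $\mathbb R^p$. Here $p\le k^2+d$, $|\alpha|\le C\sqrt H$, and each $\eta_t(\alpha)$ is linear in $\alpha$. Take a $\tau$-net of these hyperparameters, of size $e^P$, with centers in $\mathcal P$.

Fix an instance, a reference $\bar x$ and a center $\alpha^\circ$. Say that $\alpha\in\mathcal P$ *matches* if $|\alpha-\alpha^\circ|\le\tau$ and its trajectory is within $2\tau$ of $\bar x$. Assume that some $\alpha$ matches. We construct a simple set $\mathcal G$ containing every match, such that every $\alpha\in\mathcal G\cap\mathcal P$ has its trajectory within $3\varrho$ of $\bar x$.

*Step 1: the linearized equation.* Let
$$A_t=I-\eta_t(\alpha^\circ)\nabla^2F(\bar x_t),\qquad(\mathcal Lz)_t=z_{t+1}-A_tz_t .$$
Let $\Pi_t$ be the orthogonal projection onto the negative eigenspace of $\nabla^2F(\bar x_t)$. The matrix $A_t$ commutes with $\Pi_t$. It does not shorten vectors in the range of $\Pi_t$, and by stability it does not lengthen vectors in the kernel.

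On each piece of $\bar x$, the map $t\mapsto\Pi_t$ is tame. So time splits into $PQ$ blocks, on each of which $\sum\|\Pi_{t+1}-\Pi_t\|\le1/2$. Let $\mathcal C$ be the set of first and last times of the blocks.

Suppose $z$ vanishes on $\mathcal C$, and put $\chi_t=|(\mathcal Lz)_t|+\|\Pi_{t+1}-\Pi_t\|\,\|z\|_\infty$. Then
$$|(I-\Pi_{t+1})z_{t+1}|\le|(I-\Pi_t)z_t|+\chi_t,\qquad|\Pi_tz_t|\le|\Pi_{t+1}z_{t+1}|+\chi_t .$$
Sum the first inequality from the start of a block and the second from its end. This gives $\|z\|_\infty\le H\|\mathcal Lz\|_\infty+\frac12\|z\|_\infty$. Comparing with Euclidean norms, the restriction of $\mathcal L$ to sequences vanishing on $\mathcal C$ has a linear left inverse $\mathcal L^+$ with $\|\mathcal L^+\|_{\infty\to\infty}\le3H^2$.

*Step 2: the values on $\mathcal C$ determine the trajectory.* Write a trajectory as $\bar x+\xi+w$, where $\xi$ is supported on $\mathcal C$ and $w$ vanishes there. Define
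$$\Phi_t(z,\alpha)=\bar x_t-\bar x_{t+1}-\eta_t(\alpha)\nabla f(\bar x_t+z_t)+\eta_t(\alpha^\circ)\nabla^2F(\bar x_t)z_t .$$
The update rule says that $\mathcal L(\xi+w)=\Phi(\xi+w,\alpha)$, which implies
$$w=\mathcal L^+\big(\Phi(\xi+w,\alpha)-\mathcal L\xi\big). \tag{8}$$

Let the coordinates of $\xi$ and $\alpha-\alpha^\circ$ range over complex discs of radius $4\tau$, and let $\|w\|_\infty\le\varrho$. On this domain, $\Phi$ is $C\varrho$-Lipschitz in $z$. Also $\|\Phi(\xi,\alpha)\|_\infty\le P\tau$, by comparison with a matching trajectory. Since $CH^2\varrho\le1/2$ and $H^2P\tau\le\varrho/2$, the right side of (8) is a contraction of the ball $\|w\|_\infty\le\varrho$.

Its fixed point is holomorphic in $(\xi,\alpha)$ and real for real arguments. Put $Z(\xi,\alpha)=\bar x+\xi+w(\xi,\alpha)$. By uniqueness, every matching trajectory is a value of $Z$ on the real box of radius $2\tau$.

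*Step 3: polynomial approximation.* Let $\tau_0=4^{-H}\tau$. By Cauchy's estimate on complex lines, the Taylor polynomial $\tilde Z$ of $Z$ of total degree $O(H)$ is within $\tau_0$ of $Z$ on that box. Choose a polynomial $\tilde f$ of degree $O(H)$ with $|\nabla\tilde f-\nabla f|\le\tau_0$ on $2K$. Let $\mathcal G$ consist of those $\alpha$ for which some $(\xi,\alpha)$ in the box satisfies
$$|\tilde Z_1-x-u|\le\tau_0,\qquad|\tilde Z_{t+1}-\tilde Z_t+\eta_t(\alpha)\nabla\tilde f(\tilde Z_t)|\le6\tau_0\quad(1\le t\le H).$$

A gradient step is $3$-Lipschitz on $2K$, so every match belongs to $\mathcal G$. Conversely, if $\alpha\in\mathcal G\cap\mathcal P$, its true trajectory is within $5\cdot3^H\tau_0\le\tau$ of $\tilde Z$, and hence within $3\varrho$ of $\bar x$. The set $\mathcal G$ is defined by $O(H)$ inequalities of degree $O(H^2)$, with only $PQ$ quantified variables.

*Step 4: covering.* For $m$ instances we have constructed at most $me^{PQ}$ sets $\mathcal G$. By Lemma 2.2, they have at most $m^pe^{PQ}$ membership patterns. This remains true after summing over the breakpoints.

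Every $\alpha$ belongs to at least one set for each instance. Two hyperparameters with the same pattern therefore have trajectories within $6\varrho$ of each other on all $m$ instances. Their losses differ by at most $6\varrho H^c\le\epsilon/8$. Theorem 2.1 completes the proof, after absorbing polylogarithmic factors into $Q$. ∎

**Example 1.** Fix a sigmoid or tanh architecture with $d$ weights in a bounded box, and suppose the data are bounded. The mean squared error is then holomorphic and bounded on a fixed complex neighborhood of the box, whatever the number of data points. After rescaling, Theorem 3.1 applies to stable runs that remain in the box. Its bound does not depend on the size of the datasets, whereas the Pfaffian chain length does.

## 4 Beyond Lipschitz losses

The cost studied in [GR17, Sha25] is the number of iterations to convergence,
$$\mathrm{it}_\theta=\min\big(\{t\le H:|\nabla f(x_t)|<\theta\}\cup\{H\}\big).$$
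It is discontinuous, but a slight averaging of the threshold removes the difficulty.

**Corollary 4.1.** *Let $3H^{1-c}\le\epsilon\le H$. From $O\big(H^2(Q+\log(1/\delta))/\epsilon^2\big)$ instances, one can select $\hat\alpha\in\mathcal P$ such that, with probability at least $1-\delta$,*
$$\mathbb E\,\mathrm{it}_{\theta+H^{-c}}(\hat\alpha)\le\inf_{\alpha\in\mathcal P}\mathbb E\,\mathrm{it}_\theta(\alpha)+\epsilon .$$

*Proof.* Let $\ell$ be the average of $\mathrm{it}_{\theta'}/H$ over $\theta'\in[\theta,\theta+H^{-c}]$. If two trajectories $X,X'$ are within $\zeta$ of each other, then $\mathrm{it}_{\theta'+\zeta}(X')\le\mathrm{it}_{\theta'}(X)$. Hence $\ell$ is $H^c$-Lipschitz. Moreover, $\mathrm{it}_{\theta+H^{-c}}\le H\ell\le\mathrm{it}_\theta$. Apply Theorem 3.1 with accuracy $\epsilon/(3H)$, and minimize the empirical mean of $\ell$ to the same accuracy. ∎

## 5 Beyond the edge of stability

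The stability assumption cannot be relaxed past $2/L$. In the following construction, the tasks differ only in their loss, which reads one iterate at a task-dependent time.

**Theorem 5.1.** *For every $\kappa\in(0,1/5]$, there is a univariate polynomial $f$ with $|f''|\le1$ on $[-2,2]$ such that the following holds. For a family of two-piece schedules with values in $[0,2+\kappa]$, all trajectories from $x_1=1/2$ stay in $[-1,1]$. Yet, for small $\epsilon$ and $\delta$, uniform convergence over this family requires $\Omega(H/\epsilon^2)$ samples for some distribution over $O(1)$-Lipschitz losses.*

*Proof.* Put $\lambda=1+\kappa$ and $T_0(x)=\frac12+\min(2x,-\lambda x)$. This map sends $[-0.4,0.6]$ into its interior and preserves $Y=[\frac{1-\lambda}2,\frac12]$. All its slopes have modulus at least $\lambda>1$, so it has positive topological entropy on $Y$ by the Misiurewicz–Szlenk theorem.

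By Misiurewicz's horseshoe theorem, there are an integer $n$ and five subintervals of $Y$ with disjoint interiors, each of which $T_0^n$ maps over all five. (Both theorems are in [ALM00, Chapter 4].) Let $I_0$ and $I_1$ be the second and fourth intervals.

Let $T$ be a Bernstein polynomial of $T_0$ on $[-2,2]$, so that $-\lambda\le T'\le2$. If its degree is large enough, then $T$ preserves $[-0.4,0.6]$, and each of $T^n(I_0)$, $T^n(I_1)$ and $[T(\frac12),\frac12]$ contains $I_0\cup I_1$. Define $f$ by $f'(x)=(x-T(x))/(2+\kappa)$. Then $|f''|\le1$.

Let $\eta_1$ range over $[0,2+\kappa]$, and set $\eta_t=2+\kappa$ for $t\ge2$. The point $x_2$ ranges over $[T(\frac12),\frac12]$, and every later step applies $T$. So the points $x_2,x_{2+n},x_{2+2n},\dots$ can visit $I_0$ and $I_1$ in any prescribed order.

Take a Lipschitz function $\phi$ with values in $[0,1]$ that equals $0$ on $I_0$ and $1$ on $I_1$. The losses $\phi(x_{2+jn})$ and $1-\phi(x_{2+jn})$ realize agnostic classification with VC dimension $\Omega(H)$. This requires $\Omega(H/\epsilon^2)$ samples [AB99, Theorem 5.2]. ∎

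## 6 Conclusion

For analytic objectives in fixed dimension, the sample complexity of tuning changes at the edge of stability. It is subpolynomial in the horizon below $2/L$ and can be linear just above. The reason is that stable trajectories have very short descriptions at every polynomial scale.

We have not shown that $H^{o(1)}$ can be replaced by a power of $\log H$. The best dependence on $d$ also remains open, as do extensions to momentum and to non-smooth objectives.

## A Additional related work

*Geometry of gradient trajectories.* Bounded analytic gradient trajectories have finite length, by work of Łojasiewicz; see [Kur98, AMA05] for definable and discrete versions. Their secants converge [KMP00]. A length bound alone gives about $1/\tau$ pieces at accuracy $\tau$. Theorem 3.2 gives $\tau^{-o(1)}$ pieces for $\tau=H^{-c}$. It concerns finite horizons and finite precision, and does not settle the classical question of exact non-oscillation of gradient flows.

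*Origins of the techniques.* Comparing a trajectory with a worst-case semi-algebraic selection is the talweg method of [Kur98, DK06], used for moving sets in [DD17]. Inequality (3) is a quantitative Sard estimate in the spirit of [Yom83]. Inequalities (4) and (6) are modeled on Verdier's regularity condition [Ver76]. Section 3.4 uses Lyapunov–Schmidt reduction with Shilnikov-type boundary conditions. Its division into counting coarse trajectories and bounding the complexity near each one follows [Yom87]. To our knowledge, the estimate in arbitrarily thin moving tubes and its combination with the dimension induction are new.

## B Background on tame sets

Facts (T1)–(T3) follow from cylindrical algebraic decomposition. Its complexity is polynomial in the number and degree of the input polynomials when the number of variables is fixed [BPR06, Chapters 5 and 11]. For the paths in (T2), identify a bounded cylindrical cell with an open cube, coordinate by coordinate, and take a line segment.

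For (T4), we recall an argument of the kind used in [BP89]. Restrict to the $P$ real intervals on which $|\varphi|\le C$. On each of $P$ pieces, $\varphi$ is analytic and satisfies an irreducible equation $\pi(t,\varphi(t))=0$ of degree $P$. Its $j$-th derivative has the form $\pi_j/(\partial_2\pi)^{2j-1}$ with $\deg\pi_j\le jP$. By Bézout's theorem, $P$ further cuts make $\varphi^{(r+1)}$ monotone and of constant sign.

Let $t$ be at distance at least $l$ from both ends of such a piece. Then $|\varphi^{(r+1)}|\ge|\varphi^{(r+1)}(t)|$ on an interval of length $l$. Taking an $(r+1)$-st finite difference on that interval gives
$$|\varphi^{(r+1)}(t)|\le C\big(2(r+1)/l\big)^{r+1}.$$
On an interval of length $l/20$ consisting of such points, the Taylor polynomial of degree $r$ therefore has error at most $C(e/10)^{r+1}\le\nu$. Taking $l$ dyadic, $O(\log H)$ such intervals cover all but $O(1)$ integers of the piece. The remaining integers are made singletons.
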